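\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,a4wide}

\newcommand{\Exp}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cost}{\operatorname{cost}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}

\title{A Fisher information criterion for the limit laws\\ of Fourier sums with i.i.d.\ coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A_1,A_2,\dots$ be i.i.d.\ real variables with mean zero, variance one and a finite moment of some order $p>2$. At a uniformly random frequency $\nu$, the sum $\hat A^n_\nu=n^{-1/2}\sum_{j\le n}A_je^{-2\pi ij\nu}$ tends in law to the standard complex Gaussian $G$. We find all the limits that arise when $\nu$ has an arbitrary law $\sigma$, which may depend on the coefficients but not on $n$. Almost surely, they are exactly the distributions $\mu$ with $I(\mu)\le1$, where $16I(\mu)$ is the Fisher information of $\mu$ relative to $G$. The largest Hausdorff dimension of a law $\sigma$ that produces $\mu$ is $1-I(\mu)$. We also classify the functional limits. A law $\sigma$ fixed in advance almost surely produces $G$ if and only if the maximal mass of $\log\log n$ arcs of length $1/n$ tends to zero. Finally, $\inf_\nu\limsup_n|\hat A^n_\nu|=\sup_\nu\liminf_n|\hat A^n_\nu|=1$ almost surely.
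\end{abstract}

In the usual central limit theorem, the randomness sits in the summands. Salem and Zygmund \cite{SZ} found that a trigonometric sum with random signs remains asymptotically Gaussian after the signs are frozen, provided that the frequency is drawn uniformly. Janzing, Shajarisales and Besserve \cite{JSB} studied this phenomenon for the complex sums
\[
\hat A^n_\nu:=\frac1{\sqrt n}\sum_{j=1}^nA_je^{-2\pi ij\nu},\qquad \nu\in\T:=\R/\mathbb Z,
\]
whose limit is the Gaussian $G$ with density $\pi^{-1}e^{-|z|^2}$ on $\C$. Angst and Poly \cite{AP} obtained rates, a functional version and an extension to certain non-uniform frequency laws. There are also versions for non-analytic signals \cite{APP} and, at a fixed frequency, for dependent coefficients \cite{PW}. In all these results the frequency is independent of the coefficients.

The interest of \cite{JSB} came from causal inference. There, $\hat A^n$ is the frequency response of a long random filter, and a signal passing through it weights the frequencies by its normalized power spectrum $\sigma$. The postulate of \cite{SJSB} is that the spectrum of a cause is not tuned to the filter that turns it into the effect. This raises two questions. Which untuned spectra see a Gaussian response? And what can a spectrum achieve if it is tuned to the filter? We answer both in the limit $n\to\infty$. Throughout, the $A_j$ are real and i.i.d.\ with
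\begin{equation}\label{eq:ass}
\Exp A_j=0,\qquad \Exp A_j^2=1,\qquad \Exp|A_j|^p<\infty\quad\text{for some }p>2 .
\end{equation}
We do not treat the case where only the variance is finite.

\begin{Definition}[produced law, dimension, information]
Fix a realization of the coefficients. A probability measure $\sigma$ on $\T$ \emph{produces} the probability measure $\mu$ on $\C$ if the law of $\nu\mapsto\hat A^n_\nu$ under $\sigma$ converges weakly to $\mu$ as $n\to\infty$. We put $\dim\sigma:=\inf\{\dim E:\sigma(E)>0\}$, where $\dim E$ is the Hausdorff dimension, and
\[
I(\mu):=\frac14\int|\nabla\sqrt f|^2\,dG=\frac1{16}\int|\nabla\log f|^2\,d\mu
\]
if $\mu=fG$ with $\sqrt f$ in the Sobolev space $H^1(G)$. Otherwise $I(\mu):=\infty$.
\end{Definition}

The sums are real at $\nu=0$ and $\nu=1/2$, and we write $\T_*:=\T\setminus\{0,1/2\}$. Our main result is the following classification.

\begin{Theorem}\label{thm:main}
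Assume \eqref{eq:ass}. Almost surely, the following statements hold simultaneously for all probability measures $\mu$ on $\C$.
\begin{itemize}
\item[(a)] Some $\sigma$ produces $\mu$ if and only if $I(\mu)\le1$.
\item[(b)] If $I(\mu)\le 1$, then $\max\{\dim\sigma:\sigma\text{ produces }\mu\}=1-I(\mu)$.
\item[(c)] The set of $\nu\in\T_*$ for which $\frac1{\log N}\sum_{n\le N}\frac1n\,\delta_{\hat A^n_\nu}$ converges weakly to $\mu$ is non-empty if and only if $I(\mu)\le1$. Its dimension is then $1-I(\mu)$.
\end{itemize}
\end{Theorem}

Thus a frequency law of dimension one can produce nothing but $G$, however it was chosen. An isotropic Gaussian with mean $m$ and variance $\rho$ has $I=|m|^2/4+(\rho-1)^2/(4\rho)$. A translate of $G$ therefore occurs exactly when $|m|\le2$, and a dilate exactly when $3-2\sqrt2\le\rho\le3+2\sqrt2$. Compactly supported limits occur too: $f\propto(1-|z|^2)_+^2$ has $I=1$.

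For frequency laws that do not depend on the coefficients there is a dichotomy.

\begin{Theorem}\label{thm:fixed}
Assume \eqref{eq:ass} and let $\sigma$ be deterministic. Let $\Lambda_n$ be the supremum of the $\sigma$-mass of a union of $\lceil\log\log n\rceil$ arcs of length $1/n$. If $\Lambda_n\to0$, then almost surely $\sigma$ produces $G$. Otherwise, almost surely $\sigma$ produces no distribution.
\end{Theorem}

Theorem~\ref{thm:main} comes from a statement about whole paths. Write $e(x):=e^{-2\pi ix}$, interpolate the partial sums linearly and use logarithmic time:
\begin{equation}\label{eq:Z}
Z_t(\nu):=e^{-t/2}\sum_{j\ge1}A_j\,e(j\nu)\min\{1,(e^t-j+1)_+\},\qquad t\ge0 .
\end{equation}
Then $Z_{\log n}(\nu)=\hat A^n_\nu$. For a path $y\in C([0,\infty),\C)$, let $y^t$ be the shifted path $s\mapsto y_{t+s}$. Let $P_z$ be the law of the Ornstein--Uhlenbeck process started at $z$, with generator
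\[
\cL:=\tfrac14\Delta-\tfrac12z\cdot\nabla ,
\]
and let $P:=\int P_z\,G(dz)$ be its stationary version. For a law $Q$ on paths, let $Q_L$ be its restriction to $[0,L]$. With $H$ denoting relative entropy, put $h(Q):=\limsup_{L\in\N}H(Q_L|P_L)/L$.

\begin{Theorem}\label{thm:paths}
Assume \eqref{eq:ass}. Almost surely, the following holds for all laws $Q$ on $C([0,\infty),\C)$. There is a $\sigma$ under which $Z^t$ converges in law to $Q$ as $t\to\infty$ if and only if $Q$ is stationary and $h(Q)\le1$. The maximal dimension of such a $\sigma$ is $1-h(Q)$.
\end{Theorem}

The same method finds frequencies at which the sum eventually stays in a given domain.

\begin{Theorem}\label{thm:domain}
Assume \eqref{eq:ass}. Let $D\subset\C$ be a non-empty connected open set with locally Lipschitz boundary, and let $\lambda(D)$ be the lowest Dirichlet eigenvalue of $-\cL$ in $L^2(D,G)$. Almost surely, the set
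\[
\{\nu\in\T_*:\ \hat A^n_\nu\in D\text{ for all large }n\}
\]
has dimension $1-\lambda(D)$ if $\lambda(D)<1$, and is empty if $\lambda(D)>1$. Moreover, almost surely
\begin{equation}\label{eq:one}
\inf_{\nu\in\T}\,\limsup_{n\to\infty}|\hat A^n_\nu|=1=\sup_{\nu\in\T}\,\liminf_{n\to\infty}|\hat A^n_\nu| .
\end{equation}
\end{Theorem}

For instance, the right half-plane has ground state $\operatorname{Re}z$ and $\lambda=1/2$. So the frequencies at which $\sum_{j\le n}A_j\cos(2\pi j\nu)$ is eventually positive form a set of dimension $1/2$.

The functionals $I$ and $h$ are the rate functions of Donsker and Varadhan \cite{DV} for the Ornstein--Uhlenbeck process. Such rates govern large deviations from the almost sure central limit theorem for a single random walk \cite{MS,Heck}. Heuristically, at time $t$ there are about $e^t$ distinguishable frequencies, so behaviour of probability $e^{-tI}$ should be available when $I\le1$. Theorem~\ref{thm:domain} is an analogue of the theory of Brownian slow points \cite{Davis,GP,Perkins}; see \cite{KL} for fractional Brownian motion. Michelen and Sawhney \cite{MiS} used a branching structure in the frequency to find points of convergence of random power series. Our measures are multiplicative martingales in the spirit of \cite{KP}. Attia and Barral \cite{AB} varied the weights of such martingales slowly in order to reach all level sets of a branching random walk at once, including the critical ones, and we borrow this device.

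In our setting, all frequencies use the same coefficients, so there are no independent subtrees. Moreover, part (a) of Theorem~\ref{thm:main} requires convergence along all $n$, and not only on average. We overcome the first difficulty with the large sieve and weights that are bounded deterministically. For the second, we randomize the times at which the weights change.

We begin with a truncation. Put $\beta:=1/2-1/p$ and let $B_j$ be $A_j1\{|A_j|\le j^{1/p}\}$ minus its mean. Then
\[
\Exp B_j=0,\qquad 1\ge\Exp B_j^2\to1,\qquad |B_j|\le2j^{1/2-\beta}.
\]
Almost surely only finitely many $A_j$ are truncated, and the subtracted means are $O(j^{1/p-1})$. Replacing $A_j$ by $B_j$ thus changes $Z_t(\nu)$ by $o(1)$, uniformly in $\nu$. From now on, $Z$ is built from the $B_j$. Note that $Z_t-Z_{\log\lfloor e^t\rfloor}\to0$ uniformly, so we may pass freely between $n$ and $t$.

Let $\cF_t$ be generated by the $B_j$ with $j\le\lceil e^t\rceil$. Then
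\begin{equation}\label{eq:dec}
Z_{t+s}(\nu)=e^{-s/2}Z_t(\nu)+R^t_s(\nu)+Y^t_s(\nu),\qquad s\ge0 .
\end{equation}
Here $Y^t$ collects the terms with $j>\lceil e^t\rceil$ and is independent of $\cF_t$. The remainder $R^t$ is $\cF_t$-measurable and bounded by $Ce^{-\beta t}$. A \emph{functional of length $L$} will mean a bounded real function of $(y_s)_{s\le L}$ that is Lipschitz for the supremum norm. We write $\|\Phi\|$ for the larger of its supremum norm and its Lipschitz constant, and $Q(\Phi)$ for $\int\Phi\,dQ$.

\begin{Lemma}[behaviour at one frequency]\label{lem:one}
\hfill
\begin{itemize}
\item[(a)] Almost surely there is a $C<\infty$ such that for all $\nu$, $t\ge0$ and $T\ge1$,
\[
|Z_t(\nu)|\le C(1+t),\qquad |\partial_\nu Z_t(\nu)|\le C(1+t)e^t,\qquad \frac1T\int_0^T|Z_s(\nu)|\,ds\le C .
\]
\item[(b)] For every $L$ and compact $J\subset\T_*$ there is a deterministic $\epsilon(t)\to0$ such that
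\[
\big|\Exp[\Phi(Z^t(\nu))\,|\,\cF_t]-P_{Z_t(\nu)}(\Phi)\big|\le\epsilon(t)\|\Phi\|
\]
for all $\nu\in J$ and all functionals $\Phi$ of length $L$.
\item[(c)] For each fixed $\nu\in\T$, almost surely $\liminf_t|Z_t(\nu)|=0$ and $\limsup_t|Z_t(\nu)|=\infty$.
\end{itemize}
\end{Lemma}

\noindent
Proof: (a) The variables $\xi_k(\nu):=\max_{s\le1}|Y^k_s(\nu)|$, $k=0,1,\dots$, are independent. Each is dominated by the maximum of a centred random walk with bounded steps and bounded total variance, so $\Exp e^{\xi_k}\le C$. By \eqref{eq:dec}, for integers $T\ge 1$,
\[
\sum_{k<T}\ \max_{k\le t\le k+1}|Z_t(\nu)|\le CT+C\sum_{k<T}\xi_k(\nu).
\]
For a large constant $C'$, this exceeds $C'T$ with probability at most $e^{-4T}$. Take a union bound over a grid of mesh $e^{-3T}$, and interpolate with the trivial estimate $|\partial_\nu Z_t|\le Ce^{2t}$. By Borel--Cantelli, the left side is almost surely $O(T)$, uniformly in $\nu$. This gives the first and third bounds. The second follows from the first by Bernstein's inequality for trigonometric polynomials.

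(b) Let $n=e^t\to\infty$ and let $\nu$ vary arbitrarily in $J$. For $x\ge1$,
\[
\frac1n\sum_{n<j\le xn}\Exp B_j^2\to x-1,\qquad \frac1n\sum_{n<j\le xn}\Exp B_j^2\;e(2j\nu)\to0 .
\]
The summands of $Y^t$ are uniformly small on $[0,L]$. By the invariance principle for triangular arrays, $Y^t(\nu)$ converges in law to $P_0$. Hence it does so in the bounded Lipschitz metric, uniformly in $\nu\in J$. Now use \eqref{eq:dec}.

(c) This follows from the central limit theorem and Kolmogorov's zero-one law. $\Box$

\vspace{0.3cm}
\noindent
The next lemma takes the place of independence between frequencies. It says that an average over $\nu$ is nearly deterministic if no short arc has much mass.

\begin{Lemma}[concentration of frequency averages]\label{lem:conc}
Fix $L$ and let $n=e^t\ge1$. Let $\tau$ be a deterministic measure on $\T$ of mass at most $1$ that gives mass at most $\kappa$ to every arc of length $1/n$. The constants $c,C>0$ below depend only on $L$ and $p$.
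\begin{itemize}
\item[(a)] Let $n\le N\le e^Ln+1$ and $v_1,\dots,v_N\in[0,1]^r$. Let $\phi_\nu:\C^r\to\R$ depend measurably on $\nu$ and have derivatives of orders $1,2,3$ bounded in norm by $M\ge1$. Put
\[
F(b):=\int\phi_\nu\Big(n^{-1/2}\sum_{j\le N}b_j\,e(j\nu)\,v_j\Big)\,\tau(d\nu),\qquad b\in\R^N .
\]
Let $B'_j$ be independent centred Gaussians with the variances of the $B_j$. For $0<x\le1$,
\[
\Prob\{|F(B)-\Exp F(B')|>x\}\le2\exp\Big(-\frac{cx^2}{rM^2\kappa}\Big)+Cx^{-3}M^3r^{3/2}n^{-\beta}.
\]
\item[(b)] Let $\Phi_\nu$ be a measurable family of functionals of length $L$ with $\|\Phi_\nu\|\le1$, and put $X:=\int\Phi_\nu(Y^t(\nu))\,\tau(d\nu)$. Then $\Exp|X-\Exp X|\le C(\kappa+e^{-t})^c$.
\end{itemize}
\end{Lemma}

\noindent
Proof: (a) The Fej\'er kernel of order $2N$ is at most $CN/(1+N^2\operatorname{dist}(\nu,\mathbb Z)^2)$, so each of its translates has $\tau$-integral at most $CN\kappa$. Schur's test gives the large sieve inequality
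\[
\sum_{j\le N}\Big|\int f(\nu)e(j\nu)\,\tau(d\nu)\Big|^2\le CN\kappa\int|f|^2\,d\tau .
\]
At any point $b$ we have $\partial_jF=n^{-1/2}\sum_{l\le r}v_{j,l}\operatorname{Re}\int f_l(\nu)e(j\nu)\,d\tau$, where the $f_l$ do not depend on $j$ and $\sum_l|f_l|^2\le M^2$. Therefore $|\nabla F|^2\le CrM^2\kappa$. Gaussian concentration bounds $\Prob\{|F(B')-\Exp F(B')|>x/2\}$ by the first term.

Let $0\le\Theta\le1$ be smooth, equal to $0$ on $[-x/2,x/2]$ and to $1$ outside $[-x,x]$, with $|\Theta^{(k)}|\le Cx^{-k}$ for $k\le3$. Since $|\partial_j^kF|\le M(r/n)^{k/2}$, the third derivative of $\Theta(F-\Exp F(B'))$ in any one coordinate is at most $Cx^{-3}M^3(r/n)^{3/2}$. Replace the $B_j$ by the $B_j'$ one at a time, as in Lindeberg's method. As $\sum_{j\le N}\Exp(|B_j|^3+|B_j'|^3)\le Cn^{3/2-\beta}$, the total error is bounded by the second term.

(b) Put $r:=\lceil(\kappa+1/n)^{-\beta/12}\rceil$ and divide $[0,L]$ into $r$ equal intervals. Each involves $O(n/r)$ coefficients. By Doob's inequality, the oscillation of $Y^t(\nu)$ on one interval has fourth moment at most $C(r^{-2}+r^{-1}n^{-2\beta})\le Cr^{-2}$. So replacing $Y^t(\nu)$ by its piecewise linear interpolation changes $X$ by $O(r^{-1/4})$ in $L^1$. The integrand is now a $1$-Lipschitz function on $\C^r$. Convolve it with a Gaussian of standard deviation $1/r$ in each real coordinate. This changes it by $O(r^{-1/2})$ and puts us in the setting of (a), with $M=Cr^2$. For $x=1/r$, the bound in (a) is $O(1/r)$. Hence $X$ is within $O(r^{-1/4})$ of a constant in $L^1$. $\Box$

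\vspace{0.3cm}
\noindent
This already settles the case of a deterministic frequency law.

\vspace{0.3cm}
\noindent
Proof of Theorem~\ref{thm:fixed}: Write $\hat B^n:=Z_{\log n}$. If $\sigma$ has an atom, then $\Lambda_n\not\to0$, and by Lemma~\ref{lem:one}(c) the laws of $\hat B^n$ are almost surely not tight. So let $\sigma$ have no atoms. For $\phi\in C_c^\infty(\C)$ and Gaussian coefficients $B'_j$, the mean of $\int\phi\,d\sigma$, with $\phi$ evaluated at the Fourier sum, tends to $G(\phi)$ by dominated convergence. Lemma~\ref{lem:conc}(a) then shows that $\int\phi(\hat B^n)\,d\sigma\to G(\phi)$ in probability. Passing to a subsequence, we see that almost surely $G$ is the only distribution that $\sigma$ could produce.

Suppose $\Lambda_n\to0$ and fix an integer $m$. Divide $\T$ into $n$ equal cells, and obtain $\tau_n$ from $\sigma$ by deleting the $m\lceil\log\log n\rceil$ heaviest ones. The deleted mass is at most $m\Lambda_n\to0$, and $\tau_n$ satisfies the hypothesis of Lemma~\ref{lem:conc} with $\kappa=2/(m\log\log n)$. For fixed $x$ and large $n$ we get
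\[
\Prob\Big\{\Big|\int\phi(\hat B^n)\,d\sigma-G(\phi)\Big|>2x\Big\}\le2(\log n)^{-c_\phi x^2m}+C_{\phi,x}\,n^{-\beta}.
\]
For large $m$ this is summable along $n_i:=\lceil\exp(i^{1/3})\rceil$. With $\delta_i:=n_{i+1}/n_i-1=O(i^{-2/3})$, Doob's inequality gives
\[
\Exp\int\max_{n_i\le n\le n_{i+1}}|\hat B^n-\hat B^{n_i}|^4\,d\sigma\le C(\delta_i^2+\delta_in_i^{-2\beta}),
\]
which is summable as well. Using countably many $\phi$ and $x$, we conclude that $\sigma$ almost surely produces $G$.

Suppose instead that $\Lambda_n>\epsilon$ for infinitely many $n$. Fix a small $\eta>0$ and put $\delta:=\sqrt{\epsilon\eta}/6$. Take a large such $n$ and let $k:=\log n$. There are $m:=\lceil\eta\log k\rceil$ arcs of length $1/n$, with centres $\nu_1,\dots,\nu_m$, whose union has mass at least $\epsilon\eta/2$. Now let $n_i:=\lceil e^{k/2+i\sqrt k}\rceil$. For $1\le i\le\sqrt k/4$, let $E_i$ be the event that the real and imaginary parts of all the sums
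\[
n_i^{-1/2}\sum_{n_{i-1}<j\le n_i}B_j\,e(j\nu_l),\qquad l\le m,
\]
lie in $[-2\delta,2\delta]$. These events are independent.

\v{S}id\'ak's inequality \cite{Sidak} states that $\Prob\{\max_l|X_l|\le\delta\}\ge\prod_l\Prob\{|X_l|\le\delta\}$ for centred jointly Gaussian $X_l$. Together with Lindeberg's method, applied to a product of smooth cutoffs, it gives
\[
\Prob(E_i)\ge(\delta/2)^{2m}-C_\delta m^3n_i^{-\beta}\ge k^{-1/4},
\]
provided that $\eta$ was chosen with $2\eta\log(2/\delta)<1/4$. So some $E_i$ occurs with probability tending to one. Along a sparse sequence of such $n$, this almost surely happens for all large $n$.

On $E_i$, Lemma~\ref{lem:one}(a) shows that throughout the $m$ arcs
\[
|\hat B^{n_i}|\le2\sqrt2\,\delta+Cke^{-\sqrt k/2}+Ckn_i/n\le4\delta .
\]
The closed disc of radius $4\delta$ thus receives mass at least $\epsilon\eta/2$ infinitely often. Its $G$-mass is at most $16\delta^2<\epsilon\eta/2$. Hence $\sigma$ does not produce $G$. $\Box$

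\vspace{0.3cm}
\noindent
For the other theorems we need three facts from the theory of Donsker and Varadhan \cite{DV}, whose short proofs we recall. For smooth $\varphi$ put $V_\varphi:=-e^{-\varphi}\cL e^{\varphi}$. Call a functional $\Phi$ \emph{normalized} if $P_z(e^\Phi)=1$ for all $z$. By It\^o's formula,
\begin{equation}\label{eq:Phi}
\Phi_\varphi(y):=\varphi(y_1)-\varphi(y_0)+\int_0^1V_\varphi(y_s)\,ds
\end{equation}
is normalized for $\varphi\in C_c^\infty(\C)$. We also use the logarithmic Sobolev inequality $H(\mu|G)\le4I(\mu)$ \cite{Gross}.

\begin{Lemma}[entropy and information]\label{lem:DV}
\hfill
\begin{itemize}
\item[(a)] There is a countable family of $\varphi\in C_c^\infty(\C)$ such that $I(\mu)\le\sup_\varphi\mu(V_\varphi)$ for all $\mu$.
\item[(b)] For each $L\in\N$ there is a countable family of normalized functionals $\Phi$ of length $L$ such that $H(Q_L|P_L)\le H(Q_0|G)+\sup_\Phi Q(\Phi)$ for all $Q$.
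\item[(c)] If $I(\mu)<\infty$, there is a stationary $Q$ with $Q_0=\mu$ and $h(Q)\le I(\mu)$.
\end{itemize}
\end{Lemma}

\noindent
Proof: (a) By separability it suffices to consider the supremum $a$ over all of $C_c^\infty$, and we may assume $a<\infty$. Let $u>0$ be smooth and equal to $1$ outside a compact set. Then $\log e^{s\cL}u$ is a Schwartz function, so $\mu(V_{\log e^{s\cL}u})\le a$. Integrating over $s$ gives $\mu(\log(u/e^{t\cL}u))\le ta$. By bounded approximation, this holds for all Borel $u$ bounded away from $0$ and $\infty$. Taking $u$ large on a $G$-null set shows that $\mu=fG$. Jensen's inequality gives $\mu(e^{t\cL}u/u)\ge e^{-ta}$. Insert $u=\min(\sqrt f,M)+1/M$ and let $M\to\infty$ to get $\int\sqrt f\,e^{t\cL}\sqrt f\,dG\ge e^{-ta}$. Letting $t\to0$ yields $I(\mu)\le a$.

(b) With $P':=\int P_z\,Q_0(dz)$, the chain rule reads $H(Q_L|P_L)=H(Q_0|G)+H(Q_L|P'_L)$. The last term is the supremum of $Q(\Psi)-\log P'(e^\Psi)$ over a fixed countable family of functionals $\Psi$. Put $\Phi(y):=\Psi(y)-\log P_{y_0}(e^\Psi)$ and use Jensen's inequality.

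(c) Approximate $\sqrt f$ in $H^1(G)$ by smooth positive functions $u$ that are constant near infinity and satisfy $G(u^2)=1$. The diffusion with generator $\cL+\frac12\nabla\log u\cdot\nabla$ has invariant measure $u^2G$. By Girsanov's formula, its stationary law on $[0,L]$ has entropy $H(u^2G|G)+LI(u^2G)\le(L+4)I(u^2G)$ relative to $P_L$. These laws are therefore tight. By lower semicontinuity of entropy, any limit point $Q$ has the required properties. $\Box$

\vspace{0.3cm}
\noindent
All our upper bounds follow from one first moment estimate.

\begin{Lemma}[size of exceptional sets]\label{lem:upper}
Let $\Phi$ be a normalized functional of length $L\in\N$, and put $\Sigma_T(\nu):=L^{-1}\int_0^T\Phi(Z^t(\nu))\,dt$. Almost surely, for all real $x$, the set
\[
\{\nu\in\T_*:\ \limsup_T\Sigma_T(\nu)/T\ge x\}
\]
is empty if $x>1$ and has dimension at most $1-x$ otherwise. Consequently, every probability measure $\sigma$ on $\T_*$ satisfies
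\begin{equation}\label{eq:upper}
\limsup_T\frac1T\int\Sigma_T\,d\sigma\le1-\dim\sigma .
\end{equation}
\end{Lemma}

\noindent
Proof: It suffices to work in a compact arc $J\subset\T_*$ and with $T\in L\N$. Then $\Sigma_T$ is the average over $u\in[0,L]$ of $\sum_{k<T/L}\Phi(Z^{u+kL})$. By Jensen's inequality and successive conditioning, Lemma~\ref{lem:one}(b) gives $\Exp e^{\Sigma_T(\nu)}\le e^{o(T)}$ uniformly on $J$. Take a grid in $J$ of mesh $T^{-2}e^{-T}$. By Borel--Cantelli, the sum of $e^{\Sigma_T}$ over this grid is almost surely at most $e^{(1+o(1))T}$. By Lemma~\ref{lem:one}(a), $\Sigma_T$ varies by $O(1)$ between neighbouring grid points.

So for every $x$ and $\epsilon>0$, and for large $T$, the set $\{\nu\in J:\Sigma_T\ge(x-\epsilon)T\}$ is covered by at most $e^{(1-x+2\epsilon)T}$ arcs of length $e^{-T}$. This proves the first claim. It follows that $\limsup_T\Sigma_T/T\le1-\dim\sigma$ holds $\sigma$-almost everywhere. Since $\Sigma_T/T$ is bounded, Fatou's lemma gives \eqref{eq:upper}. $\Box$

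\vspace{0.3cm}
\noindent
We now turn to the construction of frequency laws. Fix a closed disc $K\subset\C$. Fix also functionals $F_1,F_2,\dots$ that determine weak convergence on $C([0,\infty),\C)$, with $|F_i|\le1$ and $F_i$ of length $i$.

\begin{Definition}[blocks and plans]
A \emph{block} of length $T\in\N$ is a functional $W\ge0$ of length $T$ that vanishes unless $y_T\in K$ and satisfies $\underline W:=\min_{z\in K}P_z(W)>0$. We put
\[
P^W_z:=\frac{W}{P_z(W)}\,P_z\quad(z\in K),\qquad \cost(W):=\log\frac{2\sup W}{\underline W}.
\]
The block \emph{regenerates with density $g$} if $y_T$ has density $g$ under $P_z^W$ for every $z\in K$.

A \emph{dictionary} is a sequence of blocks. A \emph{plan} consists of an integer $t_0$ and blocks $W_0,W_1,\dots$ from the dictionary, with lengths $T_0,T_1,\dots$. We put $t_{k+1}:=t_k+T_k$. The \emph{rate} of the plan is $\limsup_kt_k^{-1}\sum_{i\le k}\cost(W_i)$.

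Given $\ell:[0,\infty)\to\N$, the plan is \emph{$\ell$-slow} if the following holds for every $k$, with $m=\ell(t_k)$. The blocks $W_0,\dots,W_{k+1}$ are among the first $m$ of the dictionary, the sequence $W_0,\dots,W_k$ changes value at most $m$ times, and $\sum_{i<k}\cost(W_i)\le(1-1/m)t_k$.
\end{Definition}

The following lemma is the main step. It says that one typical coefficient sequence can be made to follow every slow plan by a suitable choice of the frequency.

\begin{Lemma}[steering by the frequency]\label{lem:steer}
For every dictionary there is a deterministic non-decreasing $\ell(t)\to\infty$ with the following property. Almost surely there is a $t_*$ such that each $\ell$-slow plan with $t_0\ge t_*$ has an associated probability measure $\sigma$ on $[1/8,3/8]$, depending measurably on the plan, for which:
\begin{itemize}
\item[(a)] $Z^{t_k}(\nu)$ lies in the support of $W_k$ for all $k$ and all $\nu$ in the support of $\sigma$.
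\item[(b)] If the plan has rate $\lambda<1$, then $\dim\sigma\ge1-\lambda$.
\item[(c)] If all blocks regenerate with density $g$, then for each $i$
\[
\int F_i(Z^s(\nu))\,\sigma(d\nu)-\int P_z^{W_k}\big(F_i(y^{s-t_k})\big)\,g(z)\,dz\to0
\]
as $s\to\infty$ through integers with $[s,s+i]\subset[t_k,t_{k+1}]$ for some $k$.
\end{itemize}
\end{Lemma}

\noindent
Proof: Given a plan, let $\sigma_0$ be Lebesgue measure on $\{\nu\in[1/8,3/8]:Z_{t_0}(\nu)\in K\}$, and put
\begin{equation}\label{eq:rec}
\sigma_{k+1}(d\nu):=\frac{W_k(Z^{t_k}(\nu))}{\max\{\Exp[W_k(Z^{t_k}(\nu))\,|\,\cF_{t_k}],\ \underline W_k/2\}}\;\sigma_k(d\nu).
\end{equation}
The measure $\sigma_k$ is $\cF_{t_k}$-measurable, its mass $|\sigma_k|$ has expectation at most $1$, and $Z_{t_k}\in K$ on its support. Its density is at most $\exp\sum_{i<k}\cost(W_i)$. So every arc of length $e^{-t_k}$ has mass at most
\[
\kappa_k:=\exp\Big(\sum_{i<k}\cost(W_i)-t_k\Big).
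\]
For integers $s,u\ge0$, divide $\T$ into $\lceil e^s\rceil$ equal cells $\Delta$ and define the excess mass
\[
\Psi_k^{s,u}:=\sum_\Delta\big(\sigma_k(\Delta)-e^{-u}\big)_+ .
\]

We first estimate the errors made in one step. Fix $m$, and let the integer $t$ be large in terms of $m$. Consider all finite plans $(t_0;W_0,\dots,W_k)$ with $t_k=t$ that use only the first $m$ blocks, change value at most $m$ times and have $\kappa_k\le e^{-t/m}$. There are $O_m(t^{m+1})$ of them. By Lemma~\ref{lem:one}(b), at step $k$ the maximum in \eqref{eq:rec} equals the conditional expectation on the support of $\sigma_k$. For each of these plans we list the following quantities.
\begin{itemize}
\item[(E1)] $|\sigma_{k+1}(f)-\sigma_k(f)|$, where $f(\nu)=e(j\nu)$ with $|j|\le m$, or $f(\nu)=F_i(Z^s(\nu))$ with $i\le m$ and an integer $s\le t-i$.
\item[(E2)] $|\sigma_{k+1}(\Gamma(Z^t))-\Exp[\sigma_{k+1}(\Gamma(Z^t))\,|\,\cF_t]|$ for two kinds of functionals $\Gamma$. The first is $\Gamma(y)=F_i(y^r)$ with $i\le m$ and an integer $r\le T_k-i$. The second is $\Gamma(y)=\psi(y_{T_k})$, where $\psi(z)=P^W_z(F_i(y^r))$, the block $W$ is among the first $m$, $i\le m$, and the integer $r+i$ is at most the length of $W$. Each such $\psi$ is Lipschitz on $K$, and we extend it to a bounded Lipschitz function on $\C$.
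\item[(E3)] $|\Psi_{k+1}^{s,u}-\Psi_k^{s,u}|$ for all $s,u\le t$ with $\kappa_ke^u\le e^{-t/m}$.
\end{itemize}
Each of these $O_m(t^2)$ quantities has expectation at most $C_me^{-c_mt}$. For (E1) and (E2), condition on $\cF_t$, use \eqref{eq:dec}, and apply Lemma~\ref{lem:conc}(b) to $\tau=\sigma_k/(1+|\sigma_k|)$. In (E1) the function $f$ is $\cF_t$-measurable, so $\sigma_k(f)$ is exactly the conditional mean of $\sigma_{k+1}(f)$.

In (E3), a cell with $\sigma_k(\Delta)\le e^{-u-\cost(W_k)}$ contributes to neither term. For any other cell, apply Lemma~\ref{lem:conc}(b) to the normalized restriction of $\sigma_k$ to $\Delta$, for which we may take $\kappa=\kappa_ke^{u+\cost(W_k)}\le C_me^{-t/m}$. This gives
\[
\Exp\big[|\sigma_{k+1}(\Delta)-\sigma_k(\Delta)|\,\big|\,\cF_t\big]\le C_me^{-c_mt}\sigma_k(\Delta),
\]
and we sum over the cells.

Let $\mathrm{err}(t,m)$ be the sum of all the listed quantities over all these plans. Choose a strictly increasing sequence $t(m)$ such that for $t\ge t(m)$ the above applies, $\Exp\,\mathrm{err}(t,m)\le t^{-3}$, and
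\begin{equation}\label{eq:step}
\Big|\Exp[\sigma_{k+1}(\Gamma(Z^t))\,|\,\cF_t]-\int P^{W_k}_{Z_t(\nu)}(\Gamma)\,\sigma_k(d\nu)\Big|\le\frac{|\sigma_k|}m
\end{equation}
for every $\Gamma$ in (E2). The last requirement can be met by Lemma~\ref{lem:one}(b). Put $\ell(t):=\max\{m:t(m)\le t\}$ for $t\ge t(1)$, and $\ell(t):=1$ before. Then $\sum_tt\cdot\mathrm{err}(t,\ell(t))<\infty$ almost surely, and so the tails
\[
\zeta(s):=\sum_{t\ge s}\mathrm{err}(t,\ell(t))
\]
are summable in $s$. By Theorem~\ref{thm:fixed}, applied to the uniform law on $[1/8,3/8]$, we also have $|\sigma_0|\to G(K)/4$ almost surely as $t_0\to\infty$. The rest of the argument is deterministic and applies to all slow plans at once.

By (E1) with $f=1$, there is a $t_*\ge t(1)$ such that $G(K)/8\le|\sigma_k|\le1$ whenever $t_0\ge t_*$. By (E1) again, every Fourier coefficient of $\sigma_k$ converges. Hence $\sigma_k$ converges weakly to some $\sigma_\infty\ne0$, and we put $\sigma:=\sigma_\infty/|\sigma_\infty|$. This is a measurable function of the plan, since each $\sigma_k$ depends on finitely many of its entries. The supports of the $\sigma_k$ decrease and $Z$ is continuous in $\nu$, which proves (a).

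For (b), take $0<\alpha'<\alpha<1-\lambda$, a large integer $s$ and $u:=\lfloor\alpha s\rfloor$. For the first $k$ with $t_k\ge s$, the density of $\sigma_k$ is at most $e^{(\lambda+o(1))s}$, so $\Psi_k^{s,u}=0$. For this and all later $k$,
\[
\kappa_ke^u\le e^{(\lambda+\alpha-1+o(1))t_k}\le e^{-t_k/\ell(t_k)} .
\]
Thus (E3) gives $\Psi_k^{s,u}\le\zeta(s)$ for all these $k$. A union of at most $e^{\alpha'(s+1)}$ open arcs of length at most $e^{-s}$ therefore has $\sigma_k$-mass at most $Ce^{-(\alpha-\alpha')s}+\zeta(s)$. The same bound holds for $\sigma_\infty$, and it is summable in $s$. A set of dimension less than $\alpha'$ can be covered by arbitrarily short open arcs whose lengths, raised to the power $\alpha'$, sum to at most $1$. Grouping these arcs by length shows that the set is $\sigma$-null.

For (c), let $\psi(z):=P_z^{W_k}(F_i(y^{s-t_k}))$. We use (E1) at all steps after $k$, and then (E2) and \eqref{eq:step} at steps $k$ and $k-1$:
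\begin{align*}
\sigma_\infty(F_i(Z^s))&=\sigma_{k+1}(F_i(Z^s))+o(1)=\sigma_k(\psi(Z_{t_k}))+o(1)\\
&=\int P^{W_{k-1}}_{Z_{t_{k-1}}(\nu)}\big(\psi(y_{T_{k-1}})\big)\,\sigma_{k-1}(d\nu)+o(1).
\end{align*}
Since $W_{k-1}$ regenerates, the last integral equals $|\sigma_{k-1}|\int\psi g$. Finally, $|\sigma_{k-1}|\to|\sigma_\infty|$. $\Box$

\vspace{0.3cm}
\noindent
We need a single dictionary that approximates every stationary law at the right cost. Let $K$ be the closed unit disc and let $g$ be a Lipschitz probability density supported in $K$. Let $q(x,y)$ be the Ornstein--Uhlenbeck transition density at time one, and put
\[
\chi_R(x):=\min\{1,(R+1-|x|)_+\},\qquad \rho_R(x,y):=\chi_R(x)\,g(y)/q(x,y).
\]
The first block is $\rho_1(y_0,y_1)$, which we call the \emph{filler}. The others are
\begin{equation}\label{eq:dict}
W(y)=\rho_R(y_{T-1},y_T)\prod_{i\le j}\chi_1\big(j(M_i(y)-a_i)\big),\qquad M_i(y):=\frac1T\sum_{s=0}^{T-j-1}F_i(y^s),
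\end{equation}
for positive integers $j,R$ and $T>j$ and rationals $a_1,\dots,a_j$, whenever $\underline W>0$. There are countably many. The $M_i$ depend only on the path up to time $T-1$, so all these blocks regenerate with density $g$. The next lemma is a form of the Donsker--Varadhan lower bound.

\begin{Lemma}[blocks of nearly optimal cost]\label{lem:blocks}
Let $Q$ be stationary, $h(Q)<h'$ and $j\in\N$. There are arbitrarily long blocks \eqref{eq:dict} with parameter $j$ such that $\cost(W)\le h'T$, and $|M_i-Q(F_i)|\le3/j$ on the support of $W$ for all $i\le j$.
\end{Lemma}

\noindent
Proof: Choose $a_i$ within $1/(2j)$ of $Q(F_i)$. This gives the claim about the support. Take a small $\delta>0$, then $R$ with $Q\{|y_0|>R\}\le\delta$, and then a large integer $L$. Let $Q'$ be $Q_L$ conditioned on $|y_0|,|y_L|\le R$. Then
\[
H(Q'|P_L)\le\frac{H(Q_L|P_L)+1}{1-2\delta}+1 .
\]
Let $T=r(L+1)+1$. Divide $[0,T-1]$ into $r$ segments of length $L$, each preceded by a gap of length one. Let $E_r$ be the following event for the $r$ pieces of path on these segments. All their endpoints have modulus at most $R$, and for each $i\le j$ the average of $F_i$ over the shifts $0,\dots,L-j$ of all pieces is within $5\delta$ of $Q(F_i)$.

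The law of large numbers gives $Q'^{\otimes r}(E_r)\to1$ as $r\to\infty$. The entropy inequality then gives $P_L^{\otimes r}(E_r)\ge\exp(-rH(Q'|P_L)-o(r))$. For $|x|,|y|\le R$, the density $q(x,y)$ is at least $c_R>0$ times that of $G$ at $y$. By the Markov property, $P_z(E_r)\ge c_R^rP_L^{\otimes r}(E_r)$ for $z\in K$.

If $\delta$ is small and $L$ is large, the product in \eqref{eq:dict} equals $1$ on $E_r$. Integrating out the last unit of time gives $P_z(W)\ge P_z(E_r)$. Since $\sup W$ is bounded in terms of $R$,
\[
\limsup_{r\to\infty}\frac{\cost(W)}T\le\frac{H(Q'|P_L)-\log c_R}{L+1}.
\]
This is less than $h'$ for small $\delta$ and large $L$. $\Box$

\vspace{0.3cm}
\noindent
We can now prove the classification.

\vspace{0.3cm}
\noindent
Proof of Theorems~\ref{thm:main} and~\ref{thm:paths}: We work on one event of probability one. On it, Lemma~\ref{lem:one}(a) holds, Lemma~\ref{lem:one}(c) holds at $\nu=0,1/2$, and Lemma~\ref{lem:steer} holds for the above dictionary. Moreover, Lemma~\ref{lem:upper} holds for the countably many functionals in Lemma~\ref{lem:DV}(b) and for the $\Phi_\varphi$ with $\varphi$ as in Lemma~\ref{lem:DV}(a).

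We start with the upper bounds. Suppose that $\sigma$ produces $\mu$. By tightness and Lemma~\ref{lem:one}(c), $\sigma$ is carried by $\T_*$. For the functional \eqref{eq:Phi} we have $\Sigma_T=\int_0^TV_\varphi(Z_t)\,dt+O(1)$. So \eqref{eq:upper} gives $\mu(V_\varphi)\le1-\dim\sigma$, and hence
\[
I(\mu)\le1-\dim\sigma .
\]
Likewise, $\Sigma_T/T\to\mu(V_\varphi)$ on the set in Theorem~\ref{thm:main}(c). That set is therefore empty if $I(\mu)>1$, and has dimension at most $1-I(\mu)$ otherwise.

If $Z^t$ converges in law to $Q$ under $\sigma$, then $Q$ is stationary and $\sigma$ produces $Q_0$. Thus $H(Q_0|G)\le4I(Q_0)\le4$. By \eqref{eq:upper} and Lemma~\ref{lem:DV}(b), $H(Q_L|P_L)\le4+L(1-\dim\sigma)$, and so $h(Q)\le1-\dim\sigma$.

Conversely, let $Q$ be stationary with $h:=h(Q)\le1$. By convexity of entropy, the law $(1-1/j)Q+P/j$ has entropy rate at most $(1-1/j)h$. Applying Lemma~\ref{lem:blocks} to it, we get blocks $W^{(j)}$ with parameter $j$ and increasing lengths $L_j\ge j^2$ such that
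\begin{equation}\label{eq:Wj}
\frac{\cost(W^{(j)})}{L_j}\le\min\Big\{h+\frac1{2j},\,1-\frac1{2j}\Big\},\qquad |M_i-Q(F_i)|\le\frac5j\quad(i\le j),
\end{equation}
the latter on the support of $W^{(j)}$. Let $c_0$ be the cost of the filler. Choose integers $\theta_j\ge t_*$ so large that
\[
\theta_j\ge4j(1+c_0)(L_1+\dots+L_j),\qquad \theta_{j+1}>\theta_j+(j+1)L_j,
\]
and that $\ell(\theta_j/2)$ exceeds both $4j$ and the positions of $W^{(1)},\dots,W^{(j)}$ in the dictionary.

Let $U=(U_j)$ be any sequence with $U_j\in\{1,\dots,jL_j\}$, and put $\tau_j:=\theta_j+U_j$. Consider the plan that starts at $\tau_1$ and fills $[\tau_j,\tau_{j+1}]$ with as many copies of $W^{(j)}$ as fit, followed by fewer than $L_j$ fillers. If $\tau_j\le t_k<\tau_{j+1}$, there have been at most $2j$ changes, and the accumulated cost is at most $(1-\frac1{4j})t_k$. The block $W_{k+1}$ can be $W^{(j+1)}$ only if $t_k\ge\theta_{j+1}/2$. So the plan is $\ell$-slow, and its rate is at most $h$.

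Let $\sigma^U$ be the measure from Lemma~\ref{lem:steer}. Then $\dim\sigma^U\ge1-h$. Fillers and the last incomplete block occupy a vanishing fraction of $[0,T]$. Hence Lemma~\ref{lem:steer}(a) and \eqref{eq:Wj} show that
\begin{equation}\label{eq:emp}
\frac1T\sum_{s<T}\delta_{Z^s(\nu)}\to Q\qquad\text{for every $\nu$ in the support of }\sigma^U .
\end{equation}

To pass from time averages to convergence at all times, let $\sigma$ be the average of $\sigma^U$ over independent uniform $U_j$. We still have $\dim\sigma\ge1-h$. Fix $i$. For $j\ge i$, define an $L_j$-periodic sequence by
\[
w_j(r):=\int P_z^{W^{(j)}}(F_i(y^r))\,g(z)\,dz\quad(0\le r<L_j-j),\qquad w_j(r):=0\quad(L_j-j\le r<L_j).
\]
By \eqref{eq:Wj}, its mean over a period is $Q(F_i)+O(1/j)$.

Let $s$ be an integer with $\theta_j\le s<\theta_{j+1}$. The $U$-probability that $s$ falls in a filler is at most $2/j$. The probability that it falls in the last $j'$ positions of a block $W^{(j')}$, where $j'\in\{j-1,j\}$, is also $O(1/j)$. In all other cases Lemma~\ref{lem:steer}(c) applies. By dominated convergence, as $s\to\infty$,
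\[
\int F_i(Z^s)\,d\sigma=\Exp_U\big[w_j(s-\tau_j)1\{\tau_j\le s\}+w_{j-1}(s-\tau_{j-1})1\{\tau_j>s\}\big]+o(1).
\]
The values of $\tau_j$ that are at most $s$ consist of full periods and a remainder of probability at most $1/j$. So the first term contributes $\Prob_U\{\tau_j\le s\}\,Q(F_i)+O(1/j)$. The variable $\tau_{j-1}$ is uniform modulo $L_{j-1}$ and independent of $\tau_j$. So the second term contributes $\Prob_U\{\tau_j>s\}\,Q(F_i)+O(1/j)$.

Thus $Z^s$ converges in law to $Q$ under $\sigma$ along the integers. Since the shift is jointly continuous and $Q$ is stationary, it converges along the reals as well. The upper bound forces $\dim\sigma=1-h$, and Theorem~\ref{thm:paths} is proved.

Finally, let $I(\mu)\le1$ and apply this construction to the $Q$ of Lemma~\ref{lem:DV}(c). The resulting $\sigma$ produces $\mu$ and has $\dim\sigma\ge1-I(\mu)$, which completes (a) and (b) of Theorem~\ref{thm:main}. Testing \eqref{eq:emp} against $y\mapsto\int_0^1\phi(y_s)\,ds$, for bounded Lipschitz $\phi$, shows that the set in (c) contains the support of $\sigma^U$. It is therefore non-empty and has dimension at least $1-I(\mu)$. $\Box$

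\vspace{0.3cm}
\noindent
Proof of Theorem~\ref{thm:domain}: The boundary of $D$ is locally Lipschitz, so a function in $H^1(G)$ that vanishes outside $\overline D$ is a limit of functions in $C_c^\infty(D)$. Hence $I(\mu)\ge\lambda(D)$ whenever $\mu(\overline D)=1$.

Let $\nu$ belong to the set in question. By Lemma~\ref{lem:one}(a), the measures $T^{-1}\int_0^T\delta_{Z_t(\nu)}\,dt$ are tight, and any limit point $\mu$ is carried by $\overline D$. For $x<\lambda(D)$, one of the countably many $\varphi$ of Lemma~\ref{lem:DV}(a) has $\mu(V_\varphi)>x$. So $\nu$ lies in the corresponding exceptional set of Lemma~\ref{lem:upper}. This gives the upper bound on the dimension, and emptiness for $\lambda(D)>1$.

Now let $\lambda(D)<\lambda'<1$. Choose a bounded smooth domain $D'$ with $\overline{D'}\subset D$ and $\lambda(D')<\lambda'$, and a closed disc $K\subset D'$. Let $\psi$ be Lipschitz with compact support in $D$ and $1_{D'}\le\psi\le1$. Let $0\le\chi\le1$ be a non-zero Lipschitz function supported in $K$. Put
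\[
W(y):=\chi(y_T)\min_{s\le T}\psi(y_s).
\]
The ground state of $D'$ is positive on $K$. The eigenfunction expansion of the process killed outside $D'$ therefore gives $\underline W\ge ce^{-\lambda(D')T}$ for large $T$. Fix $T$ so large that $\cost(W)\le\lambda'T$.

Apply Lemma~\ref{lem:steer} to the dictionary consisting of this block alone. The constant plan is slow if it starts late enough, and it yields a measure of dimension at least $1-\lambda'$. On its support, $Z_t$ eventually stays in the support of $\psi$. This is a compact subset of $D$, so the untruncated sums $\hat A^n_\nu$ eventually stay in $D$. Let $\lambda'\downarrow\lambda(D)$ along a sequence.

It remains to prove \eqref{eq:one}. Since $\cL(1-|z|^2)=-(1-|z|^2)$, the unit disc and its exterior both have $\lambda=1$. Ground states exist because $H^1(G)$ embeds compactly in $L^2(G)$, and they are positive. Hence $\lambda(\{|z|<r\})$ is strictly decreasing in $r$ and $\lambda(\{|z|>r\})$ is strictly increasing. Apply the first part of the theorem to these domains for all positive rational $r\ne1$. This gives \eqref{eq:one} with $\T_*$ in place of $\T$. By Lemma~\ref{lem:one}(c), the frequencies $0$ and $1/2$ affect neither side. $\Box$

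\end{document}
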